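\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{{\bs x}}
\newcommand{\y}{{\bs y}}
\newcommand{\z}{{\bs z}}
\newcommand{\Pq}{\mathcal{P}_q}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Local smoothness and samplet coefficients]{Characterization of local
smoothness by samplet coefficients on arbitrary scattered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avesani, Giacchi and Multerer have shown that pointwise H\"older regularity
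forces samplet coefficients to decay. We turn this implication into an
equivalence. For any set of $N$ data sites in $\R^d$, we construct a redundant
family of $\mathcal O(N\log^*N)$ samplets whose coefficients determine the
discrete $C^\alpha(\x_0)$-seminorm at every point $\x_0$, up to constants that
are independent of the sites. With $\mathcal O(N)$ samplets, the two sides
differ at most by a multiple of the inverse Ackermann function of $N$. We prove
that this factor is optimal among all decay criteria based on $\mathcal O(N)$
linear functionals. For the usual orthonormal samplets on quasi-uniform sites,
we show that two cluster trees suffice in every dimension. They determine the
seminorm up to a sharp factor $\log N$ and, for non-integer $\alpha$, its
mean-square version up to a constant.
\end{abstract}
\maketitle

\section{Introduction}
Jumps, kinks and weaker singularities of a signal are told apart by the local
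H\"older exponent, which multiresolution methods estimate from the decay of
coefficients across scales. When the signal is known only at scattered sites,
such coefficients are supplied by the \emph{samplets} of Harbrecht and Multerer
\cite{HM}, see also \cite{GMQ} for their relation to multiwavelets. Avesani,
Giacchi and Multerer proved in \cite[Theorem 3.1]{AGM} that
$f\in C^\alpha(\x_0)$ implies
\begin{equation}\label{eq:AGM}
|(\sigma,f)|\le C_f\diam(\tau)^\alpha\sqrt{\#\tau}
\end{equation}
for the samplets $\sigma$ of any cluster $\tau$ containing $\x_0$, provided that
they annihilate polynomials of degree $\lfloor\alpha\rfloor$. They based a
smoothness detector on this estimate. To certify smoothness, however, one needs
the opposite implication, and for \eqref{eq:AGM} it is false. A jump between two
clusters is invisible to all finer samplets. Moreover, on irregular sites the
right-hand side of \eqref{eq:AGM} can be too large by an arbitrary factor.

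For smooth wavelets on $\R^d$, the converse is due to Jaffard \cite{J91}. It
involves the coefficients away from $\x_0$ as well, requires some uniform
H\"older regularity, and loses a logarithm. Wavelet criteria for the averaged
classes of Calder\'on and Zygmund \cite{CZ} are discussed in \cite{J06}. Among
discontinuous systems, one Haar basis describes regularity in the dyadic metric
\cite{AAG}, while Jaffard and Krim \cite{JK} recover pointwise regularity from a
finite union of shifted Haar bases. These results concern functions known on a
continuum.

For arbitrary finite sets, the closest results belong to Whitney extension
theory. Building on \cite{FK}, Fefferman \cite{F} showed that $\mathcal O(N)$
subsets of bounded size determine the least $C^m$-norm of an interpolant up to a
constant. This is one global norm, whereas a smoothness chart calls for a
different seminorm at each point. We are not aware of an earlier
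characterization of these seminorms by a near-linear number of coefficients.

In this article, we measure a family of samplets by its \emph{loss}, the factor
by which the best decay estimate fails to be reversible. Our findings are as
follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Data sites & Samplets & Loss & Theorem\\
\midrule
arbitrary & $\mathcal O(N\log^*N)$, redundant & $\mathcal O(1)$
 & \ref{thm:main}\\
arbitrary & $\mathcal O(N)$, redundant & inverse Ackermann, optimal
 & \ref{thm:main}, \ref{thm:lower}\\
quasi-uniform & two orthonormal bases & $\log N$, sharp
 & \ref{thm:two}, \ref{thm:sharp}\\
quasi-uniform & the basis from \cite{AGM} & at least of order $N^{\alpha/d}$
 & \ref{thm:sharp}\\
\bottomrule
\end{tabular}
\end{center}
No uniform regularity of the signal is assumed. The first two rows require
neither quasi-uniformity nor unisolvency, so they cover random and graded sites
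as well as point clouds on surfaces. The last two rows concern the samplets that
are computed by the fast samplet transform.

Section~\ref{sec:prelim} introduces the seminorms and the loss, and quotes two
results on trees. Section~\ref{sec:main} contains the main theorem and the lower
bound, and Section~\ref{sec:ortho} treats orthonormal samplets.
Section~\ref{sec:alg} explains how to evaluate the criterion at all sites at
once, and Section~\ref{sec:concl} concludes.

We fix an integer $q\ge0$ and an exponent $0<\alpha\le q+1$. The space $\Pq$ of
polynomials of total degree at most $q$ has dimension $m=\binom{q+d}{d}$. The
notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $d,q,\alpha$
unless stated otherwise, and $A\sim B$ means $A\lesssim B\lesssim A$.

\section{Preliminaries and notation}\label{sec:prelim}
\subsection{Pointwise smoothness of discrete data}
A function $f$ belongs to $C^\alpha(\x_0)$ if
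$|f(\x)-P(\x)|\le M\|\x-\x_0\|_2^\alpha$ near $\x_0$, for some $M$ and some
polynomial $P$ of degree at most $\lfloor\alpha\rfloor$. On a finite set such a
bound always holds, so the information lies in the size of $M$.

Let $X\subset\R^d$ consist of $N\ge2$ sites. A \emph{weight} is a function
$u\colon X\to[0,\infty)$ with at most one zero. For $f\colon X\to\R$, we set
\[
[f]_u=\inf\{M\ge0:\ |f-P|\le Mu\text{ on $X$ for some }P\in\Pq\}.
\]
For $u=\|\cdot-\x_0\|_2^\alpha$, we replace the subscript $u$ by $\x_0$, here
and below. These seminorms recover the class $C^\alpha(\x_0)$ as the sites
become dense.

\begin{lemma}\label{lem:limit}
Let $\Omega\subset\R^d$ be bounded with non-empty interior, $\x_0\in\Omega$ and
$f\in\mathcal C(\overline\Omega)$. Let $X_n\subset\Omega$ be finite sets whose
fill distances $\sup_{\y\in\Omega}\dist(\y,X_n)$ tend to zero. Then
$f\in C^\alpha(\x_0)$ if and only if $\sup_n[f|_{X_n}]_{\x_0}<\infty$.
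\end{lemma}
\begin{proof}
Terms of $P$ of degree at least $\alpha$ in $\x-\x_0$ can be absorbed into $M$,
and $f$ is bounded. Hence $f\in C^\alpha(\x_0)$ if and only if
$|f-P|\le M\|\cdot-\x_0\|_2^\alpha$ on all of $\Omega$ for some $M$ and
$P\in\Pq$. This proves necessity. Conversely, let $P_n\in\Pq$ satisfy the
inequality on $X_n$ with a common $M$. The $P_n$ are uniformly bounded on sets
converging to a fixed unisolvent subset of $\Omega$, so a subsequence converges.
By continuity, its limit satisfies the inequality on $\Omega$.
\end{proof}

\subsection{Decay criteria}
We use the word \emph{samplet} for any nonzero signed measure
$\sigma=\sum_{\x\in X}\omega(\x)\delta_\x$ with $(\sigma,p)=0$ for all
$p\in\Pq$, where $(\sigma,f)=\sum_\x\omega(\x)f(\x)$. Those of \cite{HM,AGM}
will be called \emph{orthonormal samplets}. A samplet has at least two atoms, so
\[
b_u(\sigma)=\sum_{\x\in X}|\omega(\x)|\,u(\x)
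\]
is positive. From $(\sigma,f)=(\sigma,f-P)$, we obtain
\begin{equation}\label{eq:direct}
|(\sigma,f)|\le[f]_u\,b_u(\sigma),
\end{equation}
with equality for $f=u\operatorname{sign}\omega$. This is the first step in the
proof of \eqref{eq:AGM} in \cite{AGM}. The second is the bound
$b_{\x_0}(\sigma)\le\diam(\tau)^\alpha\sqrt{\#\tau}$ for $\|\omega\|_2=1$.

\begin{remark}
The second step cannot be reversed. Let $X=\{0,\varepsilon,1\}$, $q=1$, and let
$f$ be the indicator function of $\{\varepsilon\}$. Every samplet is a multiple
of $(1-\varepsilon)\delta_0-\delta_\varepsilon+\varepsilon\delta_1$. Thus
\eqref{eq:AGM} holds with $C_f=1$, whereas \eqref{eq:direct} gives
$[f]_0\ge1/(\varepsilon^\alpha+\varepsilon)$.
\end{remark}

Estimate \eqref{eq:direct} has the form of Jaffard's two-microlocal condition.
Let the \emph{centre} $\z_\sigma\in\R^d$ minimize $\z\mapsto b_\z(\sigma)$, and
define the \emph{scale} $t_\sigma>0$ by
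$b_{\z_\sigma}(\sigma)=\|\omega\|_1t_\sigma^\alpha$. Then
\begin{equation}\label{eq:centre}
b_{\x_0}(\sigma)\sim\|\omega\|_1\big(t_\sigma+\|\x_0-\z_\sigma\|_2\big)^\alpha
\quad\text{for all }\x_0\in\R^d.
\end{equation}
The upper bound follows from the triangle inequality. The lower bound follows
from $b_{\z_\sigma}(\sigma)\le b_{\x_0}(\sigma)$ and
$\|\omega\|_1\|\x_0-\z_\sigma\|_2^\alpha
\le2^\alpha\big(b_{\x_0}(\sigma)+b_{\z_\sigma}(\sigma)\big)$.

\begin{definition}
For a finite family $\Sigma$ of samplets, we set
\[
S_u(f)=\max_{\sigma\in\Sigma}\frac{|(\sigma,f)|}{b_u(\sigma)},
\]
with $\max\emptyset=0$. The \emph{loss} of $\Sigma$ at $u$ is the least $\kappa$
such that $[f]_u\le\kappa S_u(f)$ for all $f\colon X\to\R$. It is infinite if
there is no such $\kappa$.
\end{definition}

We always have $S_u(f)\le[f]_u$. Both quantities are non-increasing and
homogeneous of degree $-1$ in $u$. Hence the loss changes at most by a constant
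factor if $u$ is replaced by a weight $v\sim\lambda u$ with any $\lambda>0$.

The definition covers every criterion that bounds finitely many linear
functionals of the data by individual thresholds. Indeed, a nonzero functional
that is bounded by a multiple of $[f]_u$ is a samplet, and $b_u(\sigma)$ is its
smallest valid threshold.

\subsection{Two results on trees}
A \emph{cluster tree} for a finite set $Z$ is a tree of subsets with root $Z$ in
which each inner node is the disjoint union of its children. The first result is
the well-separated pair decomposition.

\begin{theorem}[Callahan and Kosaraju \cite{CK}]\label{thm:wspd}
Every set $Z$ of $n\ge2$ points in $\R^D$ has a binary cluster tree with
singleton leaves and a list of at most $C_Dn$ pairs $(\tau,\tau')$ of disjoint
clusters with the following properties. Each pair satisfies
$\max\{\diam\tau,\diam\tau'\}\le\dist(\tau,\tau')$, and each ordered pair of
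distinct points of $Z$ lies in one of the sets $\tau\times\tau'$.
\end{theorem}

Let $A_0(n)=2n$ and $A_{s+1}(n)=A_s^{\circ n}(1)$, where $\circ n$ denotes the
$n$-th iterate. The inverse Ackermann function is
$a(n)=\min\{s:A_s(s)\ge n\}$, and the iterated logarithm is
$\log^*n=\min\{s:A_2(s)\ge n\}$. The second result goes back to \cite{Y,Ch,AS}.
We use the version of Solomon \cite[Sections 1.2 and 3]{S}.

\begin{theorem}\label{thm:short}
Let $\T$ be a tree with $n\ge2$ vertices. There is a graph on the same vertices
in which any two vertices are joined by a path of at most $k$ edges whose
vertices form a subsequence of the path joining them in $\T$. One can achieve
$k=4$ with $\mathcal O(n\log^*n)$ edges, and $k=2a(n)+2$ with $\mathcal O(n)$
edges.
\end{theorem}

\section{Local smoothness on arbitrary data sites}\label{sec:main}
Our main result provides a single family of samplets that serves all points
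$\x_0$.

\begin{theorem}\label{thm:main}
Let $X\subset\R^d$ be any set of $N\ge2$ sites. Each of the following statements
holds for a family $\Sigma$ of samplets with at most $m+1$ atoms each, which
depends only on $X$, $q$ and $\alpha$.
\begin{enumerate}[(i)]
\item $\#\Sigma\lesssim N\log^*N$, and for all $f\colon X\to\R$ and
$\x_0\in\R^d$,
\[
S_{\x_0}(f)\le[f]_{\x_0}\lesssim S_{\x_0}(f).
\]
\item $\#\Sigma\lesssim N$, and for all $f\colon X\to\R$ and $\x_0\in\R^d$,
\[
S_{\x_0}(f)\le[f]_{\x_0}\lesssim a(N)\,S_{\x_0}(f).
\]
\end{enumerate}
The constants depend only on $d$ and $q$.
\end{theorem}

Pair decompositions are used for smooth interpolation in \cite{FK,F}, and
shortcuts in trees are used for geometric spanners in \cite{ADMSS,S}. We combine
them with interpolation at weighted Fekete points. The key observation is that,
after rescaling, the weights met on the way from $\x_0$ to a site $\x$ increase
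everywhere, while their value at $\x$ stays essentially fixed.

\subsection{Interpolatory samplets}
A \emph{node set} is a subset $Y\subseteq X$ on which interpolation from the
space $\Pq|_X$ is uniquely solvable. Thus $\#Y=\dim\Pq|_X\le m$. Let
$\lambda_\y\in\Pq|_X$, $\y\in Y$, be its Lagrange functions, and set
\[
I_Yf=\sum_{\y\in Y}f(\y)\lambda_\y,\qquad
\sigma_{Y,\x}=\delta_\x-\sum_{\y\in Y}\lambda_\y(\x)\delta_\y,\quad\x\in X.
\]
Then $(\sigma_{Y,\x},f)=(f-I_Yf)(\x)$. The measure $\sigma_{Y,\x}$ vanishes for
$\x\in Y$, and is otherwise a samplet with at most $m+1$ atoms. We call $Y$
\emph{adapted} to a weight $v$ if
\begin{equation}\label{eq:adapted}
|\lambda_\y(\x)|\,v(\y)\le v(\x)\quad\text{for all }\y\in Y,\ \x\in X.
\end{equation}
This property is unaffected by multiplying $v$ by a positive number.

\begin{lemma}\label{lem:fekete}
Every weight $v$ has an adapted node set. If $Y$ is adapted to $v$, then $Y$
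contains the zero of $v$, if there is one, and for all $\x\in X$,
\begin{equation}\label{eq:nearbest}
b_v(\sigma_{Y,\x})\le(m+1)v(\x),\qquad|(f-I_Yf)(\x)|\le(m+1)[f]_v\,v(\x).
\end{equation}
\end{lemma}
\begin{proof}
Fix a basis $(p_i)$ of $\Pq|_X$. If $v>0$, let $Y$ maximize
\begin{equation}\label{eq:volume}
\big|\det[p_i(\y)]_{i,\,\y\in Y}\big|\Big/\prod_{\y\in Y}v(\y).
\end{equation}
By Cramer's rule, replacing $\y$ by $\x$ multiplies \eqref{eq:volume} by
$|\lambda_\y(\x)|v(\y)/v(\x)$. Hence every maximizer is adapted. If $v$ has a
zero $\z$, one of the finitely many node sets is adapted to $v+\varepsilon$ for
a sequence $\varepsilon\to0$, and therefore to $v$. If $\z$ were not in an
adapted set $Y$, then \eqref{eq:adapted} would give $\lambda_\y(\z)=0$ for all
$\y\in Y$, contradicting $\sum_\y\lambda_\y=1$. Finally, \eqref{eq:nearbest}
follows from \eqref{eq:adapted} and \eqref{eq:direct}.
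\end{proof}

We say that $\Sigma$ \emph{links} $Y$ to $Y'$ if it contains the at most $m$
samplets $\sigma_{Y,\y}$, $\y\in Y'\setminus Y$.

\begin{lemma}\label{lem:link}
Let $\Sigma$ link $Y$ to $Y'$, let $Y$ be adapted to $v$, and let
$u\lesssim v$. Then
\begin{equation}\label{eq:link1}
|f-I_Yf|\lesssim S_u(f)\,v\quad\text{on }Y'.
\end{equation}
If, in addition, $Y'$ is adapted to $v'$ and $v\lesssim v'$, then
\begin{equation}\label{eq:link2}
|I_{Y'}f-I_Yf|\lesssim S_u(f)\,v'\quad\text{on }X.
\end{equation}
\end{lemma}
\begin{proof}
For $\y\in Y'$, \eqref{eq:nearbest} gives
$|(\sigma_{Y,\y},f)|\le S_u(f)b_u(\sigma_{Y,\y})\lesssim S_u(f)v(\y)$, which is
\eqref{eq:link1}. Let $\lambda'_\y$ be the Lagrange functions of $Y'$. Since
$I_{Y'}f-I_Yf=I_{Y'}(f-I_Yf)$, we find
\[
|(I_{Y'}f-I_Yf)(\x)|\lesssim S_u(f)\sum_{\y\in Y'}|\lambda'_\y(\x)|v'(\y)
\le m\,S_u(f)\,v'(\x).\qedhere
\]
\end{proof}

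\subsection{Construction of the families}
We first treat finitely many points, which may lie in a space of one more
dimension. Identify $\R^d$ with $\R^d\times\{0\}$, and let
$w_\z=\|\cdot-\z\|_2^\alpha$ denote the weight on $X$ associated with
$\z\in\R^{d+1}$.

\begin{lemma}\label{lem:finite}
Let $X\subseteq Z\subset\R^{d+1}$ and $\#Z=n$. There is a family of
$\lesssim n\log^*n$ samplets of the form $\sigma_{Y,\x}$ with loss $\lesssim1$
at every $w_\z$, $\z\in Z$. There is also such a family of size $\lesssim n$
with loss $\lesssim a(n)$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:wspd} to $Z$, and then Theorem~\ref{thm:short} to the
resulting tree, which has $2n-1$ vertices. For each cluster $\tau$, choose a
node set $Y_\tau\subseteq X$ adapted to $w_\tau=\max_{\z\in\tau}w_\z$. Let
$\Sigma$ consist of the links between $Y_\tau$ and $Y_{\tau'}$, in both
directions, for all listed pairs and all edges $(\tau,\tau')$ of the graph. Its
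size is as claimed. It remains to bound its loss by a multiple of the number $k$
from Theorem~\ref{thm:short}.

Fix $\z\in Z$, and put $u=w_\z$ and $P=I_{Y_{\{\z\}}}f$. If $\z\in X$, then
$P(\z)=f(\z)$ by Lemma~\ref{lem:fekete}. Now let $\x\in X\setminus\{\z\}$ and
$r=\|\x-\z\|_2$. There is a sequence of clusters
\[
\{\z\}=\tau_0\subsetneq\dots\subsetneq\tau_p,\qquad
\tau_{p+1}\supsetneq\dots\supsetneq\tau_l=\{\x\},\qquad p<l\le2k+1,
\]
in which $(\tau_p,\tau_{p+1})$ is a listed pair and all other consecutive
clusters are joined by an edge. Their diameters $t_i$ are at most $r$. Define
\[
v_i=w_{\tau_i}\quad\text{for }0\le i\le p,\qquad
v_i=(r/t_i)^\alpha w_{\tau_i}\quad\text{for }p<i<l.
\]
Then $Y_i=Y_{\tau_i}$ is adapted to $v_i$. For $\y\in X$, we have
\[
u(\y)=v_0(\y)\le\dots\le v_p(\y)\le(2r+\|\y-\x\|_2)^\alpha.
\]
For $p<i<l$, the largest distance from $\y$ to a point of $\tau_i$ lies between
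$\max\{t_i/2,\|\y-\x\|_2\}$ and $t_i+\|\y-\x\|_2$. Therefore,
\[
3^{-\alpha}\tilde v_i\le v_i\le\tilde v_i,\qquad\text{where }
\tilde v_i(\y)=\Big(r+\frac r{t_i}\|\y-\x\|_2\Big)^\alpha.
\]
The weights $\tilde v_i$ are non-decreasing in $i$ and satisfy
$\tilde v_i\ge2^{-\alpha}v_p$. Altogether,
\[
u\le6^\alpha v_i,\qquad v_i\le6^\alpha v_{i'},\qquad v_i(\x)\le(2r)^\alpha
\qquad\text{for }0\le i\le i'<l.
\]
Moreover, $\x\in Y_{\tau_l}$ by Lemma~\ref{lem:fekete}. We apply
\eqref{eq:link1} to the last link and \eqref{eq:link2} to the others, and obtain
\[
|f(\x)-P(\x)|\le|(f-I_{Y_{l-1}}f)(\x)|
+\sum_{i=1}^{l-1}|(I_{Y_i}f-I_{Y_{i-1}}f)(\x)|\lesssim k\,S_u(f)\,r^\alpha.
\]
Since $P$ does not depend on $\x$, this proves $[f]_u\lesssim kS_u(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct a set $Z$ with $\#Z\lesssim N$ such that a family with loss at most
$\kappa$ at all $w_\z$, $\z\in Z$, has loss $\lesssim\kappa$ at every
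$\x_0\in\R^d$. Lemma~\ref{lem:finite} then gives both statements. The exponent
enters the constants only through factors $C^\alpha\le C^{q+1}$.

\emph{Step 1: the set $Z$.} Call a non-empty set $H\subsetneq X$ an
\emph{island} if $\diam H<g_H$, where $g_H=\dist(H,X\setminus H)$. Two islands
are disjoint or nested, since otherwise
$g_H\le\diam H'<g_{H'}\le\diam H$. Hence there are at most $2N$ islands. For
$s\in[\diam H,g_H]$, define
\[
u_{H,s}=s^\alpha\ \text{ on }H,\qquad
u_{H,s}=\dist(\cdot,H)^\alpha\ \text{ on }X\setminus H.
\]
By the triangle inequality,
\begin{equation}\label{eq:island}
u_{H,s}\sim w_{(\z,s)}\quad\text{for every }\z\in H.
\end{equation}
For $v=u_{H,s}$ and a fixed node set $Y$, the logarithm of \eqref{eq:volume} is
an affine function of $\log s$ with slope $-\alpha\#(Y\cap H)$. At most $m+1$
slopes occur, so the maximum over $Y$ has at most $m+1$ affine pieces.
Consequently, $[\diam H,g_H]$ is a union of at most $m+1$ intervals $[s_-,s_+]$,
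on each of which a single node set is adapted to all $u_{H,s}$. This includes
$s=0$, by continuity in \eqref{eq:adapted}.

Fix a point $\z_G$ in each non-empty set $G\subseteq X$. Let $Z$ consist of $X$,
the points $(\z_H,s_\pm)$ for all islands and all these intervals, and the
points $(\z_\tau,\dist(\tau,\tau'))$ for all pairs that Theorem~\ref{thm:wspd}
lists for $X$. Then $\#Z\lesssim N$.

\emph{Step 2: the loss at $u=u_{H,s}$ is $\lesssim\kappa$.} For $s=s_\pm$, this
follows from \eqref{eq:island}. Let $s_-<s<s_+$, let $Y$ be the node set of this
interval, and let $\x\in X$. If $\x\in H$ and $s_-=0$, then $\x\in Y$ by
Lemma~\ref{lem:fekete}, so $(f-I_Yf)(\x)=0$. Otherwise, put
\[
v=u_{H,s_+}\ \text{ if }\x\notin H,\qquad
v=(s/s_-)^\alpha u_{H,s_-}\ \text{ if }\x\in H.
\]
In both cases $v\ge u$, $v(\x)=u(\x)$, the set $Y$ is adapted to $v$, and the
loss at $v$ is $\lesssim\kappa$. By \eqref{eq:nearbest},
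\[
|(f-I_Yf)(\x)|\lesssim[f]_v\,v(\x)\lesssim\kappa S_v(f)\,u(\x)
\le\kappa S_u(f)\,u(\x).
\]
As $Y$ does not depend on $\x$, the claim follows.

\emph{Step 3: arbitrary points.} Let $\z$ be a site nearest to $\x_0$ and
$t=\|\x_0-\z\|_2$. For $\x\in X$, we have
$\|\x-\x_0\|_2\le t+\|\x-\z\|_2\le3\|\x-\x_0\|_2$. It thus suffices to bound the
loss at $w_{(\z,t)}$ for all $\z\in X$ and $t\ge0$. The case $t=0$ is covered by
$X\subseteq Z$. For $t\ge\diam X$ we have $w_{(\z,t)}\sim t^\alpha$, so we may
assume $0<t\le\diam X$.

Suppose that a site $\z'$ satisfies $t/4\le\|\z-\z'\|_2\le t$. Take a listed
pair with $(\z,\z')\in\tau\times\tau'$ and put $g=\dist(\tau,\tau')$. Then
$g\le\|\z-\z'\|_2\le3g$ and $\|\z-\z_\tau\|_2\le g$. Hence
$w_{(\z,t)}\sim w_{(\z_\tau,g)}$, where $(\z_\tau,g)\in Z$.

If there is no such site, let $H=\{\x\in X:\|\x-\z\|_2<t/4\}$. Then
$\diam H<t/2$, so $H\ne X$, and $g_H>3t/4$. Thus $H$ is an island,
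$w_{(\z,t)}\sim u_{H,t/2}$ by \eqref{eq:island}, and Step 2 applies.
\end{proof}

Together with Lemma~\ref{lem:limit} and \eqref{eq:centre}, the theorem
characterizes $C^\alpha(\x_0)$ without a logarithmic correction, also for
integer $\alpha$.

\begin{corollary}
In the setting of Lemma~\ref{lem:limit}, let $\Sigma_n$ be the family for $X_n$
from Theorem~\ref{thm:main}\,(i). Then $f\in C^\alpha(\x_0)$ if and only if there
is a constant $C$ such that
\[
|(\sigma,f)|\le C\|\omega\|_1\big(t_\sigma+\|\x_0-\z_\sigma\|_2\big)^\alpha
\quad\text{for all }\sigma\in\textstyle\bigcup_n\Sigma_n.
\]
\end{corollary}

\begin{remark}
Let $\Phi$ be the ratio of the largest to the smallest distance between distinct
sites. For $\x_0\in X$, changing $\alpha$ by at most $1/\log_2(2\Phi)$ changes
the weight $\|\cdot-\x_0\|_2^\alpha$ by at most a factor $2$, up to scaling. At
the data sites, a union of $\lesssim\log(2\Phi)$ of our families therefore serves
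all $\alpha\in(0,q+1]$ simultaneously.
\end{remark}

\subsection{Optimality}
The factor $a(N)$ cannot be improved, even for equispaced sites and for
functionals with arbitrarily many atoms. Placing the sites on a line gives the
same conclusion in $\R^d$. Lower bounds of Ackermann type are known for partial
sums, circuits and spanners \cite{Y,AS,P,CG}, and our selection of scales is in
their spirit.

\begin{theorem}\label{thm:lower}
Let $X=\{1,\dots,N\}\subset\R$ with $N\ge q+2$, and let $\Sigma$ be any family
of at most $cN$ samplets. Then its loss at some $x_0\in X$ is $\gtrsim a(N)$,
with a constant depending only on $c$, $q$ and $\alpha$.
\end{theorem}
\begin{proof}
The loss is at least $1$, so we may assume that $k=\lfloor(a(N)-3)/2\rfloor$ is
large in terms of $c,q,\alpha$. We normalize all samplets by $\|\omega\|_1=1$
and write $|\sigma|(G)=\sum_{y\in G\cap X}|\omega(y)|$.

\emph{Step 1: the scales.} We claim that there are integers $L_1=2^k$ and
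$L_2,\dots,L_{k+1}$ such that $R=L_{k+1}^4\le N$ and
\begin{equation}\label{eq:scales}
L_{i+1}\ge2L_i,\qquad\#\{\sigma\in\Sigma:L_{i+1}<t_\sigma\le R\}\le cN/L_i^2
\qquad\text{for }i=1,\dots,k.
\end{equation}
Set $F_0(L)=L^4$ and $F_{s+1}(L)=F_s^{\circ L^2}(2L)$. Given $L_i$, the interval
$(2L_i,F_{k+1-i}(L_i)]$ is the disjoint union of $L_i^2$ intervals of the form
$(L,F_{k-i}(L)]$. One of them contains the scales of at most $cN/L_i^2$
samplets, and we let $L_{i+1}$ be its left endpoint. The selected intervals are
nested, and the last one ends at $F_0(L_{k+1})=R$. This gives \eqref{eq:scales}
and $R\le F_k(2^k)$.

The function $A_s(n)$ is non-decreasing in both arguments, and $A_1(n)=2^n$. Its
recursion thus yields $A_s^{\circ n}(n)\le A_{s+1}(2n)$ and
$A_s(2^{n-1})\le A_{s+1}(n)$. For $L\ge16$, we obtain $F_s(L)\le A_{2s+1}(L)$ by
induction, since $L^4\le2^L$ and
\[
F_{s+1}(L)\le A_{2s+1}^{\circ L^2}(L^2)\le A_{2s+2}(2L^2)\le A_{2s+3}(L).
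\]
Hence $R\le A_{2k+1}(2^k)\le A_{2k+2}(2k+2)<N$, because $2k+2<a(N)$.

\emph{Step 2: the points.} Let $r=L_{k+1}^3\le N/4$. There are at least $Nr/3$
pairs of sites $(x_0,x)$ with $x_0\le N/2$ and $r<x-x_0\le2r$. Put
$G_i(x)=(x-L_i,x+L_i)$ for $i\le k$, and call $\sigma$ \emph{$i$-heavy} for such
a pair if
\[
r^\alpha|\sigma|\big(G_i(x)\big)>b_{x_0}(\sigma)/k.
\]
Fix $\sigma$, $i$ and $x_0$. The intervals $G_i(x)$ have distance at least $r/2$
from $x_0$ and cover each site at most $2L_i$ times. Therefore
$\sum_xr^\alpha|\sigma|(G_i(x))\le2^{\alpha+1}L_i\,b_{x_0}(\sigma)$, and $\sigma$
is $i$-heavy for $\lesssim kL_i$ values of $x$. We now discard two kinds of
pairs.

(a) For some $i\le k$, a samplet with $t_\sigma>L_{i+1}$ is $i$-heavy. Then
$b_{x_0}(\sigma)<kr^\alpha$, so \eqref{eq:centre} gives
$t_\sigma+|x_0-z_\sigma|\lesssim k^{1/\alpha}r$. In particular $t_\sigma\le R$,
since $R\ge2^kr$. By \eqref{eq:scales}, the number of these pairs is
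\[
\lesssim\sum_{i=1}^k\frac{cN}{L_i^2}\cdot k^{1/\alpha}r\cdot kL_i
\lesssim c\,k^{1+1/\alpha}2^{-k}Nr.
\]

(b) A samplet with $t_\sigma\le L_{k+1}$ and $|x_0-z_\sigma|\le r/4$ is
$k$-heavy. Then $G_k(x)$ has distance at least $r/4$ from $z_\sigma$, whence
$r^\alpha|\sigma|(G_k(x))\le(4t_\sigma)^\alpha$. Thus
$b_{x_0}(\sigma)\lesssim kL_{k+1}^\alpha$, and \eqref{eq:centre} gives
$|x_0-z_\sigma|\lesssim k^{1/\alpha}L_{k+1}$. The number of these pairs is
\[
\lesssim cN\cdot k^{1/\alpha}L_{k+1}\cdot kL_k\le c\,k^{1+1/\alpha}2^{-k}Nr.
\]
Since $k$ is large, some pair $(x_0,x)$ remains. We fix it.

\emph{Step 3: the signal.} Let $f=\sum_{i=1}^k\phi_i$, where
$\phi_i(y)=\max\{0,1-|y-x|/L_i\}$, and let $\sigma\in\Sigma$. The indices $i$
for which $\sigma$ is not $i$-heavy contribute at most
$r^{-\alpha}b_{x_0}(\sigma)$ to $|(\sigma,f)|$ in total.

Suppose that there are other indices, and let $i_0$ be the smallest. Since (a)
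does not occur, $t_\sigma\le L_{i_0+1}$. Since $\sigma$ is also $k$-heavy and
(b) does not occur, $|x_0-z_\sigma|>r/4$, and so
$b_{x_0}(\sigma)\gtrsim r^\alpha$. With $\gamma=\min\{1,\alpha\}$, Jensen's
inequality yields
\[
|(\sigma,\phi_i)|=\big|\big(\sigma,\phi_i-\phi_i(z_\sigma)\big)\big|
\le\sum_y|\omega(y)|\min\Big\{1,\frac{|y-z_\sigma|}{L_i}\Big\}^\gamma
\le\min\Big\{1,\frac{t_\sigma}{L_i}\Big\}^\gamma.
\]
As $L_{i+1}\ge2L_i$, the sum over $i\ge i_0$ is
$\lesssim1\lesssim r^{-\alpha}b_{x_0}(\sigma)$. We conclude that
$S_{x_0}(f)\lesssim r^{-\alpha}$.

On the other hand, let $|f-P|\le M|\cdot-x_0|^\alpha$ on $X$ with $P\in\Pq$. The
signal vanishes at the sites $x_0+i\lfloor r/(2q+2)\rfloor$, $i=0,\dots,q$.
Lagrange interpolation at these sites gives $|P(x)|\lesssim Mr^\alpha$, and hence
$k=f(x)\lesssim Mr^\alpha$. Thus $[f]_{x_0}\gtrsim kr^{-\alpha}$, and the loss
at $x_0$ is $\gtrsim k$.
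\end{proof}

\section{Local smoothness from orthonormal samplets}\label{sec:ortho}
We return to the setting of \cite{AGM}. Let $X\subset\Omega=[0,1)^d$ be
quasi-uniform, i.e., its fill distance is at most a fixed multiple of the
smallest distance between two sites. In this section, constants may depend on
this multiple, and $N$ is sufficiently large. As in the Haar frames of
\cite{JK}, we shift the dyadic grid in order to see across cluster boundaries.
We show that a single shift is enough in every dimension.

\subsection{Two cluster trees}
Put $\nu=4dq^2+1$. Let $J$ be the largest integer such that every cube of the
uniform partition of $\Omega$ with mesh width $2^{-J}/(3\nu)$ contains a site.
By quasi-uniformity, distinct sites have distance $\gtrsim2^{-J}$. Hence each of
these cubes contains $\sim1$ sites, and $2^{Jd}\sim N$.

For $s\in\{0,1\}$, let $\T^s$ be the cluster tree whose clusters
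$\tau=X\cap Q_\tau$ at level $j_\tau=j\in\{1,\dots,J\}$ are given by the
non-empty \emph{cells}
\[
Q_\tau=\Omega\cap\Big(\tfrac s3(1,\dots,1)+2^{-j}\big(\bs k+[0,1)^d\big)\Big),
\qquad\bs k\in\Z^d.
\]
Both roots have level $0$ and cell $\Omega$. Thus $\T^0$ is the $2^d$-tree of
\cite{AGM}. The cubes of the uniform partition of $\Omega$ with mesh width
$2^{-j}/3$ are called \emph{tiles} of level $j$. Each cell is a union of tiles of
its level, and both contain $\sim N2^{-jd}$ sites. We write $\|g\|_G$ for the
root mean square of $g$ over $X\cap G$.

\begin{lemma}\label{lem:norming}
Let $K$ be a tile or a cell of level $j\le J$, and let
$\diam(K\cup G)\lesssim2^{-j}$. Then $\sup_G|p|\lesssim\|p\|_K$ for all
$p\in\Pq$.
\end{lemma}
\begin{proof}
It suffices to consider a tile. Divide it into $\nu^d$ congruent cubes. Markov's
inequality gives $\sup_K|\partial_ip|\le6q^22^j\sup_K|p|$. Hence
$|p|\ge\frac12\sup_K|p|$ on one of these cubes, which contains a fixed fraction
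of the sites in $K$. Finally, $\sup_G|p|\lesssim\sup_K|p|$ by scaling and
equivalence of norms on $\Pq$.
\end{proof}

In particular, all moment matrices have full rank. The construction of \cite{HM}
then attaches to each cluster $\tau$ a set $\Sigma_\tau$ of $\lesssim1$ samplets.
Their coefficient vectors form an orthonormal basis of the orthogonal complement
of $\Pq|_\tau$ in $\bigoplus_{\tau'}\Pq|_{\tau'}$, where $\tau'$ runs through
the children of $\tau$. For a leaf, the complement is taken in $\R^\tau$. We set
\[
e_\tau^2=\frac1{\#\tau}\sum_{\sigma\in\Sigma_\tau}|(\sigma,f)|^2,\qquad
E_\tau^2=\frac1{\#\tau}\sum_{\tau'\subseteq\tau}\,
\sum_{\sigma\in\Sigma_{\tau'}}|(\sigma,f)|^2,
\]
where $\tau'$ now runs through $\tau$ and its descendants in the same tree. Let
$P_\tau\in\Pq$ be the least-squares fit of $f$ on $\tau$. Orthogonality gives
$E_\tau=\|f-P_\tau\|_\tau$, as well as
$\|P_{\tau'}-P_\tau\|_{\tau'}\lesssim e_\tau$ for each child $\tau'$. By
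Lemma~\ref{lem:norming}, and since leaves have $\lesssim1$ sites,
\begin{equation}\label{eq:step}
\sup_{Q_{\tau'}}|P_{\tau'}-P_\tau|\lesssim e_\tau\ \text{ for a child }\tau',
\qquad\max_\tau|f-P_\tau|\lesssim e_\tau\ \text{ for a leaf }\tau.
\end{equation}

\subsection{The inverse estimate}
Fix $\x_0\in\Omega$. Let $\tau_j\in\T^0$ be the cluster at level $j$ whose cell
contains $\x_0$. Let $U_j$ be the union of the cells of $\T^0$ at level $j$ that
share a vertex with $Q_{\tau_j}$, and let
$B_j=\{\x\in\Omega:\|\x-\x_0\|_\infty\le2^{-j}\}$. Then
$Q_{\tau_j}\subseteq B_j\subseteq U_j$. Denote by $\mathcal N_j$ the clusters of
either tree at level $j$ whose cells meet $U_j$, and define
\[
D_{\x_0}(f)=\max_{\tau\in\T^0\cup\T^1}
\frac{e_\tau}{\big(2^{-j_\tau}+\dist(\x_0,Q_\tau)\big)^\alpha},\qquad
\ell_j=\max_{\tau\in\mathcal N_j}E_\tau.
\]
The numbers $\ell_j$ are samplet analogues of $L^2$ wavelet leaders, cf.\
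\cite{J06}.

\begin{theorem}\label{thm:two}
Let $\Sigma$ consist of the orthonormal samplets of $\T^0$ and $\T^1$. The
following statements hold for all $f\colon X\to\R$ and $\x_0\in\Omega$.
\begin{enumerate}[(i)]
\item $D_{\x_0}(f)\lesssim S_{\x_0}(f)\le[f]_{\x_0}\lesssim(\log N)\,D_{\x_0}(f)$.
\item If $\alpha\notin\{1,\dots,q\}$, then
\[
\max_{0\le j\le J}2^{j\alpha}\ell_j\sim
\inf_{P\in\Pq}\,\max_{0\le j\le J}2^{j\alpha}\|f-P\|_{B_j}.
\]
\end{enumerate}
\end{theorem}

The right-hand side in (ii) is a discrete seminorm for the Calder\'on--Zygmund
class $T^2_\alpha(\x_0)$, and it is $\lesssim[f]_{\x_0}$. Step 2 of the proof is
the classical telescoping argument of Campanato \cite{Ca}.

\begin{proof}
\emph{Step 1: neighbouring cells.} Write $P_j=P_{\tau_j}$. We claim that
\begin{equation}\label{eq:glue}
\sup_{U_j}|P_\tau-P_j|\lesssim\ell_j\quad\text{for }\tau\in\mathcal N_j\cap\T^0.
\end{equation}
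This is trivial for $j=0$. For $j\ge1$, the cells $Q_\tau$ and $Q_{\tau_j}$
share a vertex in $2^{-j}\Z^d$. The fractional part of $2^j/3$ is $1/3$ or $2/3$.
Hence all tiles of level $j$ at this vertex lie in the cell of one cluster
$\tau'\in\mathcal N_j\cap\T^1$. One of these tiles, say $K$, lies in $Q_\tau$,
and Lemma~\ref{lem:norming} gives
\[
\sup_{U_j}|P_\tau-P_{\tau'}|\lesssim\|f-P_\tau\|_K+\|f-P_{\tau'}\|_K
\lesssim E_\tau+E_{\tau'}\le2\ell_j.
\]
The same holds with $\tau_j$ in place of $\tau$, which proves \eqref{eq:glue}.

\emph{Step 2: the branch.} Suppose that $e_{\tau_j}\le M2^{-j\alpha}$ for all
$j$. By \eqref{eq:step} and Markov's inequality,
\[
|\partial^{\bs\beta}(P_{i+1}-P_i)(\x_0)|\lesssim M2^{i(|\bs\beta|-\alpha)},
\qquad|\bs\beta|\le q,\quad0\le i<J.
\]
Let $P\in\Pq$ have the same derivatives at $\x_0$ as $P_J$ for
$|\bs\beta|\le\alpha$, and the same as $P_0$ for $|\bs\beta|>\alpha$. We sum
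over $i\ge j$ in the first case and over $i<j$ in the second. This yields
$|\partial^{\bs\beta}(P-P_j)(\x_0)|\lesssim\theta M2^{j(|\bs\beta|-\alpha)}$,
where $\theta=J$ if $\alpha\in\{1,\dots,q\}$ and $\theta=1$ otherwise. Taylor's
formula and \eqref{eq:glue} give
\begin{equation}\label{eq:poly}
\sup_{U_j}|P_\tau-P|\lesssim\ell_j+\theta M2^{-j\alpha}
\quad\text{for }\tau\in\mathcal N_j\cap\T^0.
\end{equation}

\emph{Step 3: proof of (ii).} Since $e_{\tau_j}\le\ell_j$, Step 2 applies with
$M=\max_j2^{j\alpha}\ell_j$ and $\theta=1$. The set $B_j$ is covered by the at
most $3^d$ cells of $\mathcal N_j\cap\T^0$, for which
$\|f-P_\tau\|_\tau\le\ell_j$. Thus \eqref{eq:poly} yields
$\|f-P\|_{B_j}\lesssim M2^{-j\alpha}$. Conversely, each $\tau\in\mathcal N_j$ is
contained in $B_{j'}$ with $j'=\max\{j-2,0\}$. Hence
$E_\tau\le\|f-P\|_\tau\lesssim\|f-P\|_{B_{j'}}$ for every $P\in\Pq$.

\emph{Step 4: proof of (i).} For $\sigma\in\Sigma_\tau$, we have
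$b_{\x_0}(\sigma)\lesssim\sqrt{\#\tau}\,(2^{-j_\tau}+\dist(\x_0,Q_\tau))^\alpha$.
Together with $\#\Sigma_\tau\lesssim1$, this gives the first inequality. The
second is \eqref{eq:direct}.

For the third, let $M=D_{\x_0}(f)$ and $\tau\in\mathcal N_j$. All clusters
$\tau'$ in the subtree rooted at $\tau$ satisfy
$e_{\tau'}\lesssim M2^{-j\alpha}$. Summing \eqref{eq:step} along the path from
$\tau$ to any of its leaves, we find
\begin{equation}\label{eq:tele}
\max_\tau|f-P_\tau|\lesssim JM2^{-j\alpha}.
\end{equation}
In particular $\ell_j\lesssim JM2^{-j\alpha}$, and \eqref{eq:poly} gives
$|f-P|\lesssim JM2^{-j\alpha}$ on $X\cap B_j$. For each $\x\in X$, we take the
largest $j\le J$ with $\x\in B_j$ and obtain
\[
|f(\x)-P(\x)|\lesssim JM\big(2^{-J}+\|\x-\x_0\|_2\big)^\alpha.
\]
Let $\z$ be a site nearest to $\x_0$. Then $\|\z-\x_0\|_2\lesssim2^{-J}$, while
$\|\x-\x_0\|_2\ge\|\x-\z\|_2/2\gtrsim2^{-J}$ for all other sites. The polynomial
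$P+f(\z)-P(\z)$ therefore shows that $[f]_{\x_0}\lesssim JM$.
\end{proof}

For H\"older continuous signals, the two trees recover the local exponent
exactly.

\begin{corollary}
Let $f\in\mathcal C^{0,\vartheta}(\overline\Omega)$ for some $\vartheta>0$, and
let $X_n\subset\Omega$ be quasi-uniform with a common constant and
$\#X_n\to\infty$. Then, for every $\x_0\in\Omega$,
\[
\sup\{\alpha\le q+1:f\in C^\alpha(\x_0)\}
=\sup\Big\{\alpha\le q+1:\limsup_{n\to\infty}D_{\x_0}(f|_{X_n})<\infty\Big\}.
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:limit} and Theorem~\ref{thm:two}\,(i) give ``$\le$''. Let $\alpha$
belong to the set on the right, and let $\alpha'\in(0,\alpha)$ be non-integer.
Constants may now depend on $f$, $\x_0$, $\vartheta$ and $\alpha'$, but not on
$n$. A cluster $\tau'$ at level $i$ in the subtree of $\tau\in\mathcal N_j$
satisfies
\[
e_{\tau'}\lesssim\min\{2^{-j\alpha},2^{-i\vartheta}\}
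\le2^{-j\alpha'}2^{-i\vartheta(1-\alpha'/\alpha)}.
\]
This is summable in $i$, so \eqref{eq:tele} holds with right-hand side
$2^{-j\alpha'}$. The rest of Step 4, with the exponent $\alpha'$ and $\theta=1$,
bounds the seminorms of order $\alpha'$ uniformly in $n$. By
Lemma~\ref{lem:limit}, $f\in C^{\alpha'}(\x_0)$.
\end{proof}

Neither the logarithm nor the second tree can be dispensed with.

\begin{theorem}\label{thm:sharp}
The orthonormal samplets of $\T^0$ and $\T^1$ together have loss $\sim\log N$ at
every $\x_0\in\Omega$. Those of $\T^0$ alone have loss $\gtrsim N^{\alpha/d}$ at
the midpoint of $\Omega$.
\end{theorem}
\begin{proof}
Let $\sigma\in\Sigma_\tau$. Either $\tau$ is a leaf or $\omega$ is a polynomial
on each child. Hence $\|\omega\|_\infty\lesssim(\#\tau)^{-1/2}$ by
Lemma~\ref{lem:norming}, and $\|\omega\|_2=1$ implies
$\|\omega\|_1\sim\sqrt{\#\tau}$. We first note that
\begin{equation}\label{eq:far}
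b_{\x_0}(\sigma)\gtrsim\sqrt{\#\tau}\quad\text{if }
\max_{\y\in\tau}\|\y-\x_0\|_2\ge1/4.
\end{equation}
This is clear if $\diam\tau\le1/8$. Otherwise $\#\tau\sim N$, and a ball around
$\x_0$ of sufficiently small fixed radius carries at most half of
$\|\omega\|_1$.

Choose a site $\x$ with $\|\x-\x_0\|_2\ge3/8$, and let $f=\sum_{i=3}^J\phi_i$,
where $\phi_i=\max\{0,1-2^i\|\cdot-\x\|_2\}$. For $i\le j_\tau$, the Lipschitz
bound on $\phi_i$ and $(\sigma,1)=0$ give
$|(\sigma,\phi_i)|\lesssim2^{i-j_\tau}\sqrt{\#\tau}$. For $i>j_\tau$, the support
of $\phi_i$ contains $\lesssim N2^{-id}$ sites, so
$|(\sigma,\phi_i)|\lesssim2^{-(i-j_\tau)d}\sqrt{\#\tau}$. Thus
$|(\sigma,f)|\lesssim\sqrt{\#\tau}$. Since $f$ vanishes within distance $1/4$ of
$\x_0$, \eqref{eq:far} yields $S_{\x_0}(f)\lesssim1$. Now let
$|f-P|\le M\|\cdot-\x_0\|_2^\alpha$ on $X$. Lemma~\ref{lem:norming}, applied to
a tile of fixed level on which $f=0$, gives $|P(\x)|\lesssim M$. Hence
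$J-2=f(\x)\lesssim M$. With Theorem~\ref{thm:two}, this proves the first claim.

Next, let $\x_0$ be the midpoint and let $f$ be the indicator function of
$\{x_1<1/2\}$. In $\T^0$, only the samplets of the root can have nonzero
coefficients, so $S_{\x_0}(f)\lesssim1$ by \eqref{eq:far}. Let
$|f-P|\le M\|\cdot-\x_0\|_2^\alpha$ on $X$. We apply Lemma~\ref{lem:norming} to
two tiles of level $J$ with vertex $\x_0$, one on each side of the jump. This
gives $1\le|P(\x_0)|+|1-P(\x_0)|\lesssim M2^{-J\alpha}$, and therefore
$M\gtrsim N^{\alpha/d}$.
\end{proof}

\section{Computation of smoothness charts}\label{sec:alg}
Evaluating $S_{\x_0}(f)$ separately at each site would cost at least quadratic
time. A further pair decomposition avoids this.

\begin{corollary}
Let $X\subset\R^d$ be any set of $N\ge2$ sites. After a setup depending only on
$X$, $q$ and $\alpha$, all $N$ seminorms $[f]_{\x_0}$, $\x_0\in X$, of any signal
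$f$ can be computed up to a constant factor with $\mathcal O(N\log^*N)$
operations.
\end{corollary}
\begin{proof}
In the setup, we construct the family $\Sigma$ of Theorem~\ref{thm:main}\,(i).
We then apply Theorem~\ref{thm:wspd} to the set
$X\cup\{(\z_\sigma,t_\sigma):\sigma\in\Sigma\}\subset\R^{d+1}$ and store
$\dist(\tau,\tau')^\alpha$ for each listed pair. Given $f$, we perform three
passes.
\begin{enumerate}[(1)]
\item From the leaves to the root, compute the maximum $c_\tau$ of
$|(\sigma,f)|/\|\omega\|_1$ over all $\sigma$ with $(\z_\sigma,t_\sigma)\in\tau$.
\item For each $\tau$, compute the maximum $c'_\tau$ of
$c_{\tau'}/\dist(\tau,\tau')^\alpha$ over the listed pairs $(\tau,\tau')$.
\item From the root to the leaves, compute $\max_{\tau\ni\x_0}c'_\tau$ for all
$\x_0\in X$.
\end{enumerate}
The cost is $\mathcal O(N+\#\Sigma)$. In a listed pair, all distances between
points of $\tau$ and $\tau'$ are within a factor $3$ of $\dist(\tau,\tau')$. By
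\eqref{eq:centre} and Theorem~\ref{thm:main}, the output at $\x_0$ is
$\sim S_{\x_0}(f)\sim[f]_{\x_0}$.
\end{proof}

On quasi-uniform sites, all numbers $e_\tau$ and $E_\tau$ in
Theorem~\ref{thm:two} are obtained from two fast samplet transforms and one
upward pass per tree. Once the trees are built, this costs $\mathcal O(N)$
operations and does not involve $\alpha$.

\section{Conclusion}\label{sec:concl}
Decay of samplet coefficients is sufficient, and not only necessary, for
pointwise smoothness, provided that the samplets are slightly redundant and the
coefficients away from the point are taken into account. On quasi-uniform sites,
one additional orthonormal basis gives a converse with a sharp logarithmic loss.
On arbitrary sites, interpolatory samplets give a converse with constant loss,
and the best worst-case loss for families of linear size is of order $a(N)$.
These interpolatory families are not orthonormal and depend on $\alpha$. We have
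not optimized their setup, in particular the selection of the node sets, and we
have not tested them numerically.

\end{document}
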